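# ALTERNATING V-CYCLES ARE EXPONENTIALLY FASTER THAN ONE-WAY MULTIGRID FOR REVERSIBLE ANALYTIC FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Chow and Tsitsiklis studied algorithms that approximate a fixed point by composing iteration mappings from different grid-levels. Under their assumptions, nothing is gained by returning to a coarser level. We consider the same model when iterations can be undone and depend analytically on the level and on the state. One-way algorithms still have a worst-case cost that grows as a power of $1/\epsilon$, and so do algorithms that never undo an iteration. In contrast, V-cycles that alternate iterations with their inverses have a cost polynomial in $\log(1/\epsilon)$. When the contraction factor is independent of the level, these V-cycles are optimal up to powers of $\log\log(1/\epsilon)$. The construction rests on an identity that performs Richardson extrapolation of order $N$ with a product of $2N-1$ noncommuting mappings, the smallest possible number. As an application, we show that the least number of stages of a splitting method, for bounded analytic vector fields on a ball and over unit time, is $\log^2(1/\epsilon)$ up to powers of $\log\log(1/\epsilon)$.

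## I. INTRODUCTION

A multigrid algorithm can move steadily from coarse levels to fine ones, or it can travel in both directions. The second kind is very successful for elliptic equations [H85], but its analysis uses residuals, linear corrections, and other features of the equation being solved. One would like to know whether returning to a coarse level can be useful in itself, when all that an algorithm can do is apply one iteration mapping after another.

Chow and Tsitsiklis [CT90] made this question precise. They considered mappings $A_h$, $h\in(0,1]$, with contraction factor about $1-h^q$, cost about $h^{-r}$, and fixed points within about $h^s$ of the desired point. They proved that reaching accuracy $\epsilon$ costs on the order of $\epsilon^{-(q+r)/s}$, and that a one-way algorithm is optimal. They left open the possibility that additional structure could lead to better algorithms.

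In this paper, we identify such a structure. We add two assumptions:

1. An iteration can be undone, at the same cost as it is performed.
2. Near the solution, $A_h x$ and $A_h^{-1}x$ are analytic in $(h,x)$ and differ from $x$ by $O(h^q)$.

These assumptions are natural when $h$ is a stepsize, as in the learning example of [CT90]. The mappings may be nonlinear and need not commute. An algorithm is still a composition of iteration mappings, chosen in advance.

We now describe the results. Let $L=\log(1/\epsilon)$, let $q$ and $s$ be integers, and assume that $q+r>0$. The optimal cost remains $\Theta(\epsilon^{-(q+r)/s})$ for one-way algorithms, even if they use inverses. It is also the same for algorithms that visit the levels in any order but use no inverses. When both freedoms are available, the optimal cost falls to

$$
L^{1+\max\{1,2r\}+o(1)}\quad\text{if } q=0,
\qquad
O\big(L^{1+(2+1/q)(q+r)}\log L\big)\quad\text{if } q\ge1 .
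$$

The first expression is both an upper and a lower bound.

The source of the improvement is the identity

$$
U_{hz_1}U_{hz_2}^{-1}U_{hz_3}\cdots U_{hz_{2N-1}}=U_0+O(h^N),
\qquad z_j=\sin^2\frac{j\pi}{2N},
\tag{1.1}
$$

which holds for every analytic family of invertible mappings $U_h$. The levels $hz_j$ go from fine to coarse and back, so we call the product an *alternating V-cycle*.

If linear combinations of iterates are allowed, analytic dependence on $h$ can be exploited by ordinary Richardson extrapolation; see [LKW19, WW24] for versions with Chebyshev nodes. The point of (1.1) is that no linear combination is needed. The product therefore stays within the model of [CT90], and it belongs to any group that contains the mappings $U_h$, such as a symplectic or unitary group.

Raising the order of a method by composition goes back to Suzuki [S90] and Yoshida [Y90]; see the survey [BCM24]. Their products have length exponential in the order, which leads to a cost of $\exp(O(\sqrt L))$ for matrix exponentials [BACS07]. Products of matrix exponentials of polylogarithmic length are the subject of the recent preprint [MDK26], and we claim no priority for that conclusion. Our application to splitting methods concerns nonlinear vector fields, for which we determine the exponent of $L$ exactly. The nodes $z_j$ are those of Uhrig's dynamical decoupling sequence [U07], whose universality was also proved by a Fourier argument [YL08]. Other borrowed ideas are credited where they are used.

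**Outline**

Section II defines the model. Section III proves the identity (1.1) and an error bound for it. Section IV shows how to interpolate long products of iterations by an analytic family, which is needed when $q\ge1$. Section V gives the algorithm, and Section VI the lower bounds. Section VII treats splitting methods and a learning rule. Section VIII discusses the limits of the results.

## II. REVERSIBLE FAMILIES, PROBLEMS, AND ALGORITHMS

For a real Banach space $X$, let $X_{\mathbb C}$ be its complexification, with a norm extending that of $X$. We call the points of $X$ *real*. We write $B(\rho)$ for the open complex ball of radius $\rho$ about the origin. A product of mappings denotes their composition, with the rightmost factor acting first.

**Definition 2.1:** (a) A *problem* is a list of constants $P=(K,q,r,s,f_1,f_2,f_3,\rho,R)$. Here $q\ge0$ and $s\ge1$ are integers, $r\ge0$, $q+r>0$, $K\ge1$, $f_1\in(0,1)$, $f_2>0$, $f_3\ge1$, $\rho\in(0,1]$, and $R\ge 2(1+f_3)/(1-f_1)$.

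(b) An *instance* of $P$ consists of a real Banach space $X$, a point $x_0^*\in X$, and bijections $A_h:X\to X$, $h\in(0,1]$, with fixed points $x_h^*$, such that:

(i) $\|A_h^nx-x_h^*\|\le K(1-f_1h^q)^n\|x-x_h^*\|$ for all $n\ge0$ and $x\in X$.

(ii) $\|x_h^*-x_0^*\|\le f_3h^s$.

(iii) There are holomorphic mappings $F_+,F_-$ from $\{|h|<\rho\}\times(x_0^*+B(\rho))$ to $X_{\mathbb C}$, bounded in norm by $R$, such that

$$
A_h^{\pm1}x=x+h^qF_\pm(h,x)
\tag{2.1}
$$

for all $h\in(0,\rho)$ and all real $x\in x_0^*+B(\rho)$.

Conditions (i) and (ii) are those of [CT90]. The restrictions on $\rho$ and $R$ lose no generality for upper bounds, since decreasing $\rho$ or increasing $R$ enlarges the set of instances.

**Definition 2.2:** An *$\epsilon$-approximation algorithm* for $P$ is a finite sequence $((n_1,h_1),\dots,(n_i,h_i))$, with $n_j\in\mathbb Z$ and $h_j\in(0,1]$, such that every instance satisfies

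$$
\|A_{h_i}^{n_i}\cdots A_{h_1}^{n_1}x_1^*-x_0^*\|\le\epsilon .
$$

Its *cost* is $\sum_j |n_j|f_2h_j^{-r}$. It is *one-way* if $h_1>\dots>h_i$, and it is *forward* if every $n_j$ is nonnegative. The infimum of the costs of all $\epsilon$-approximation algorithms is denoted by $C(P,\epsilon)$.

The algorithms of [CT90] are the forward ones. Throughout, $L=\log(1/\epsilon)$ and $\epsilon$ is sufficiently small. Constants denoted by $c$ or $C$, and those implicit in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $P$ but not on the instance or on $\epsilon$.

We use Cauchy's estimates and the identity theorem for holomorphic mappings between Banach spaces. We also use the Schwarz lemma in the following form: if $\varphi$ is holomorphic, is bounded by $M$ on $|\lambda|<\lambda_0$, and is $O(\lambda^k)$ at zero, then $\|\varphi(\lambda)\|\le M(|\lambda|/\lambda_0)^k$.

## III. EXTRAPOLATION BY COMPOSITION

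Fix a positive integer $N$. Let $\zeta(\theta)=(1-\cos\theta)/2$, so that $z_j=\zeta(j\pi/N)$.

**Theorem 3.1:** Let $U_z(x)$ be holomorphic in $(z,x)$ near $(0,\bar x)$, and let $U_0$ have a holomorphic local inverse. Then, for $x$ near $\bar x$ and as $\lambda\to0$,

$$
U_{\lambda z_1}U_{\lambda z_2}^{-1}U_{\lambda z_3}\cdots U_{\lambda z_{2N-1}}x=U_0x+O(\lambda^N).
\tag{3.1}
$$

No product of fewer than $2N-1$ factors $U_{\lambda w_j}^{\pm1}$, with fixed nonzero nodes $w_j$, has this property for all families.

**Proof:** Replacing $U_z$ by $U_0^{-1}U_z$ multiplies the product on the left by $U_0^{-1}$. We may therefore assume that $U_0=I$. For real $\theta$, let $u_j=U_{\lambda\zeta(\theta+j\pi/N)}$, which has period $2N$ in $j$, and let

$$
\Pi(\theta)=u_1u_2^{-1}\cdots u_{2N-1}u_{2N}^{-1}.
$$

For small $\lambda$, this product is defined on a fixed ball about $\bar x$. Since $\zeta(2\pi)=0$, the product in (3.1) is $\Pi(0)$. The periodicity and the evenness of $\zeta$ give, respectively,

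$$
\Pi(\theta)\,u_1u_2^{-1}=u_1u_2^{-1}\,\Pi(\theta+2\pi/N),
\qquad
\Pi(\theta)^{-1}=\Pi(-\theta-\pi/N).
\tag{3.2}
$$

Expand $\Pi(\theta)x=x+\sum_{k\ge1}\lambda^kE_k(\theta,x)$. The coefficient $E_k$ is a homogeneous polynomial of degree $k$ in the numbers $\zeta(\theta+j\pi/N)$. It is thus a trigonometric polynomial in $\theta$ of degree at most $k$.

Suppose that the first coefficient $E_k$ that is not identically zero has $k<N$. Since $u_1u_2^{-1}=I+O(\lambda)$, the terms of order $\lambda^k$ in (3.2) give

$$
E_k(\theta,x)=E_k(\theta+2\pi/N,x),
\qquad
-E_k(\theta,x)=E_k(-\theta-\pi/N,x).
$$

A trigonometric polynomial of degree less than $N$ and of period $2\pi/N$ is constant. By the second equality, the constant is zero. This contradiction proves (3.1).

For the last statement, consider a product of $m$ factors with exponents $e_j=\pm1$. Applying it to the translations $U_zx=x+z^k$, $0\le k<N$, we obtain $\sum e_j=1$ and $\sum e_jw_j^k=0$ for $1\le k<N$. The multisets $\{w_j:e_j=1\}$ and $\{0\}\cup\{w_j:e_j=-1\}$ are different, both have $(m+1)/2$ elements, and their first $N-1$ power sums agree. Newton's identities force $(m+1)/2\ge N$. (This is the classical bound for the Prouhet–Tarry–Escott problem [BI94].) **Q.E.D.**

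We will need an error bound that is uniform in $N$ and tolerates inexact factors. Let $\eta=1/100$. Call a holomorphic mapping $U$ on $B(1)$ *near-identity* if $\|Ux-x\|\le\eta$ there.

For such a mapping, $U-I$ is $4\eta$-Lipschitz on $B(3/4)$, by Cauchy's estimate. For $y\in B(1/2)$, the iteration $x\mapsto y-(Ux-x)$, started at $y$, converges to the unique point $U^{-1}y$ of $B(3/4)$ with image $y$. This point is within $\eta$ of $y$, and it depends holomorphically on $y$ and on any parameters. Both $U$ and $U^{-1}$ are $1.1$-Lipschitz on $B(1/2)$. If $U$ preserves real points, so does $U^{-1}$.

**Lemma 3.1:** Let $U_z$, $|z|<4$, be near-identity mappings, jointly holomorphic in $(z,x)$. Let $W_1,\dots,W_{2N-1}$ be near-identity mappings with $\|W_jx-U_{z_j}x\|\le\delta\le\eta/N$ on $B(1)$. Then

$$
\|W_1W_2^{-1}\cdots W_{2N-1}x-U_0x\|\le3^{-N}+2^{N+1}\delta,
\qquad \forall x\in B(1/4),
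$$

and all intermediate points of the product lie in $B(1/3)$.

**Proof:** Cauchy's estimate gives $\|\partial_zU_zx\|\le\eta$ for $|z|\le3$. Also, $|z_j-z_{j+1}|\le\pi/(2N)$. Hence, for $|\lambda|\le3$, consecutive mappings $U_{\lambda z_j}$ differ by at most $5\eta/N$. For $\lambda=1$, this remains true if any of them are replaced by the corresponding $W_j$.

If two near-identity mappings $G,G'$ differ by at most $5\eta/N$, and $y\in B(1/3)$, then

$$
\|G^{-1}G'y-y\|=\|G^{-1}G'y-G^{-1}Gy\|\le6\eta/N .
$$

Group the factors in pairs, starting from the right. In each of the products just described, all intermediate points are then within $7\eta$ of $x$, and so lie in $B(1/3)$.

It follows that the product in (3.1), minus $U_0x$, is holomorphic and bounded by $1$ for $|\lambda|<3$. By Theorem 3.1 and the Schwarz lemma, its norm at $\lambda=1$ is at most $3^{-N}$.

Now replace the mappings $U_{z_j}$ by the $W_j$, one at a time. A replacement changes the output of that factor, or of its inverse, by at most $1.1\delta$. The total change is at most $2N(1.1)^{2N}\delta\le2^{N+1}\delta$. **Q.E.D.**

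## IV. SWEEPS

When $q\ge1$, the limit of $A_h$ is the identity, so extrapolating a single iteration is useless. We would like to extrapolate a block of $h^{-q}$ iterations, but this number is generally not an integer, and rounding it destroys analyticity. We therefore switch the iteration on and off gradually, so that the rounding affects only a negligible step. The switching profile is doubly exponential, as in the quadrature rules of [TM74].

Let $q\ge1$ and $a\in(0,1]$. Suppose that $v(h,t,x)$ is holomorphic for $|h|<a$, $|\operatorname{Im}t|<1/2$, $x\in B(3)$, and that

$$
\|v(h,t,x)\|\le\sigma\exp\big(-\tfrac12\cosh\operatorname{Re}t\big),
\tag{4.1}
$$

where $\sigma\le1/2$ is a small absolute constant, fixed in the proof below. Let

$$
\Phi_h(t,x)=\big(t+h^q,\ x+h^qv(h,t,x)\big),
$$

$$
T=\log(32N),\qquad \bar h=\tfrac14\min\{a,(64N)^{-1/q}\}.
$$

For real $h\in(0,\bar h]$, define the *sweep* $W_hx$ as the second component of $\Phi_h^n(-T,x)$, where $n=\lfloor2T/h^q\rfloor$. We call $v$ *symmetric* if $q=1$ and $\Phi_{-h}\Phi_h$ is the identity on $\mathbb R\times B(2)$ for these values of $h$.

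**Lemma 4.1:** The sweeps are near-identity. There are near-identity mappings $U_h$, $|h|<4\bar h$, jointly holomorphic in $(h,x)$, such that:

(a) $U_0$ is the solution mapping of $\dot x=v(0,t,x)$ from time $-T$ to time $T$.

(b) $\|W_hx-U_hx\|\le20T\,4^{-N}$ for $h\in(0,\bar h]$ and $x\in B(1)$.

(c) If $v$ is symmetric, then $U_{-h}=U_h$.

**Proof:** We first approximate one step by a flow. That this is possible with exponential accuracy is due to Neishtadt [N84]. We follow the argument of Gelfreich and Vieiro [GV24], keeping track of the decay in $t$.

Treat $\mu$ as a complex parameter independent of $h$, and let $\Phi(t,x)=(t+\mu,\ x+\mu v(h,t,x))$. Use the maximum norm on pairs $y=(t,x)$. Define

$$
D(d)=\{|\operatorname{Im}t|<d,\ \|x\|<2+d\},
\qquad
\omega(t)=\sigma\exp\big(-\tfrac14\cosh\operatorname{Re}t\big).
$$

If $y=(t,x)\in D(1/4)$ and $|\mu|\le1/(4N)$, the first $N$ iterates of $y$ lie in $D(1/2)$, and $\|v\|\le\omega(t)$ at each of them. Let

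$$
\Delta_k(y)=\sum_{j=0}^k(-1)^{k-j}\binom kj\Phi^j(y),
\qquad
G=\frac1\mu\sum_{k=1}^N\frac{(-1)^{k-1}}k\Delta_k .
$$

Each differencing operation $\varphi\mapsto\varphi\circ\Phi-\varphi$ gains a factor of $\mu$, so $\Delta_k=O(\mu^k)$. Thus $G$ is holomorphic, including at $\mu=0$. It has the form $G=(1,g)$, and $g=v$ when $\mu=0$.

The second component of $\Delta_k/\mu$ is a difference of order $k-1$ of values of $v$, so it is bounded by $2^{k-1}\omega(t)$. The Schwarz lemma improves this bound to $(8N|\mu|)^{k-1}\omega(t)$. Therefore,

$$
\|g\|\le2\omega(t)\le1\qquad\text{on }D(1/4),\text{ for }|\mu|\le1/(16N).
\tag{4.2}
$$

The time-one mapping of $\mu G$ equals $\Phi+O(\mu^{N+1})$. To see this, solve successively for the coefficients of a vector field $Y=\sum_{k=1}^N\mu^kY_k$ whose time-one mapping has this property. Modulo $\mu^{N+1}$, its time-$j$ mapping equals $\Phi^j$ and is a polynomial in $j$ of degree at most $N$. Newton's difference formula for the derivative of this polynomial at $j=0$ gives $Y=\mu G+O(\mu^{N+1})$, as required.

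By (4.2), the time-one mapping of $\mu G$ is defined on $D(1/8)$ and differs from $\Phi$ by at most $2|\mu|$. Another use of the Schwarz lemma yields

$$
\|\exp(\mu G)y-\Phi(y)\|\le2|\mu|\,4^{-N},
\qquad y\in D(1/8),\quad|\mu|\le1/(64N).
\tag{4.3}
$$

Now set $\mu=h^q$, and let $U_h$ be the solution mapping of $\dot x=g$ from $-T$ to $T$. By (4.2), $g(t,\cdot)$ is $3\omega(t)$-Lipschitz on $B(3/2)$. Fix $\sigma$ so small that $\sigma+2\int_{\mathbb R}\omega\le\eta$. Then the solution mapping between any two real times moves points of $B(5/4)$ by at most $\eta$, and it is $2$-Lipschitz there by Gronwall's inequality. A sweep moves a point by at most $\mu\sum_j\omega(-T+j\mu)\le\eta$. This proves the near-identity statements and part (a).

Let $y_j=\Phi_h^j(-T,x)$. Summing the errors (4.3) along this trajectory, we see that $W_hx$ is within $8T4^{-N}$ of the solution at time $-T+n\mu$. The remaining time is less than $1$. During it, the solution moves by at most

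$$
2\omega(T-1)\le\exp(-4N/e)\le4^{-N}.
$$

This proves (b).

Suppose finally that $v$ is symmetric, so that $\Phi_{-h}y_{j+1}=y_j$. Apply (4.3) with $h$ replaced by $-h$. The corresponding flow, run backward for time $h$ from $y_{j+1}$, ends within $2h4^{-N}$ of $y_j$. Run forward from $y_j$, it therefore ends within $4h4^{-N}$ of $y_{j+1}$. The preceding argument gives $\|W_hx-U_{-h}x\|\le(16T+1)4^{-N}$. Replacing $U_h$ by $(U_h+U_{-h})/2$ gives (c) and preserves the other properties. **Q.E.D.**

**Corollary 4.1:** Let $h_j=\bar hz_j$. If $v$ is symmetric, we may instead let $h_j=\bar h\sqrt{z_j}$. In either case, for $N$ larger than an absolute constant,

$$
\|W_{h_1}W_{h_2}^{-1}\cdots W_{h_{2N-1}}x-U_0x\|\le(2/3)^N,
\qquad\forall x\in B(1/4).
$$

**Proof:** Apply Lemma 3.1 with $\delta=20T4^{-N}$. Use the variable $z=h/\bar h$ in the first case and $z=(h/\bar h)^2$ in the second. **Q.E.D.**

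## V. AN ALTERNATING V-CYCLE ALGORITHM

**Theorem 5.1:** For every problem $P$ of Definition 2.1,

$$
C(P,\epsilon)=
\begin{cases}
O\big(L^{1+\max\{1,2r\}}\log L\big),& q=0,\\[2pt]
O\big(L^{1+(2+1/q)(q+r)}\log L\big),& q\ge1 .
\end{cases}
$$

**Proof:** For the analysis, translate $x_0^*$ to the origin. We may also multiply the norm by a constant depending only on $P$. Neither operation changes the schedule of iterations. We use (2.1) to extend $A_h^{\pm1}$ to complex arguments and to $h=0$.

We first construct a product $V$ of iterations and inverse iterations, and a limiting mapping $\Psi$, such that

$$
\|Vx-\Psi x\|\le C(2/3)^N\qquad\text{for real }x\in B(1/4).
\tag{5.1}
$$

The cost estimates use $z_j=z_{2N-j}\ge(j/N)^2$ for $1\le j\le N$.

*The case $q=0$.* Letting $h\to0$ in $A_h^{\pm1}x_h^*=x_h^*$ shows that $A_0^{\pm1}$ fixes the origin. By Cauchy's estimates, compositions of up to three of the extended mappings are defined and Lipschitz when $|h|$ and $\|x\|$ are below constants depending only on $P$. By the identity theorem, the extensions of $A_h$ and $A_h^{-1}$ are mutually inverse near the origin. Scale the norm so that these statements hold on $B(1)$.

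For a small constant $\bar h>0$, the mappings $U_z=A_0^{-1}A_{\bar hz}$, $|z|<4$, are near-identity, and $U_0=I$. Let $h_j=\bar hz_j$ and

$$
V=A_{h_1}A_{h_2}^{-1}\cdots A_{h_{2N-1}}
=A_0\,U_{z_1}U_{z_2}^{-1}\cdots U_{z_{2N-1}} .
$$

Lemma 3.1, with $\delta=0$, gives (5.1) with $\Psi=A_0$. The cost of $V$ is

$$
O\Big(\sum_{j=1}^N(N/j)^{2r}\Big)=O\big(N^{\max\{1,2r\}}\log N\big).
\tag{5.2}
$$

*The case $q\ge1$.* Scale the norm so that (2.1) holds on $B(4)$. For a small constant $a>0$, the function

$$
\begin{aligned}
Q(h,u,x)&=h^{-q}\big(A_h^{-1}A_{h(1+u)}x-x\big)\\
&=(1+u)^qF_+(h(1+u),x)+F_-(h,A_{h(1+u)}x)
\end{aligned}
$$

is holomorphic and bounded for $|h|<a$, $|u|<1$, $x\in B(3)$. It vanishes at $u=0$ for real $x$ and $h>0$, hence for all $x$ and $h$. Consequently,

$$
\|Q\|\le C|u|,\qquad Q(0,u,x)=\big((1+u)^q-1\big)F(x),
$$

where $F=F_+(0,\cdot)$.

Let $\psi(t)=\exp(-2\cosh t)$. Since $\cos1>1/2$, we have

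$$
|\psi(t)|\le\exp(-\cosh\operatorname{Re}t),\qquad|\operatorname{Im}t|<1.
\tag{5.3}
$$

Thus $v(h,t,x)=Q(h,\gamma\psi(t),x)$ satisfies (4.1) for a small constant $\gamma\in(0,1)$. The sweep $W_h$ is a product of at most $2Th^{-q}$ pairs $A_h^{-1}A_{h(1+\gamma\psi(t))}$. All of its levels lie in $[h,2h]$, so it costs $O(Th^{-(q+r)})$. Its local inverse preserves real points. On those points, the local inverse therefore equals the reversed product of inverse iterations, which has the same cost.

Let $V$ be the product in Corollary 4.1, with $h_j=\bar hz_j$. Then (5.1) holds, where $\Psi$ is the flow of $F$ for the time

$$
\tau=\int_{-T}^T\big((1+\gamma\psi(t))^q-1\big)\,dt .
$$

This time is bounded above and below by positive constants. Since $\bar h=\Omega(N^{-1/q})$, the cost of $V$ is

$$
O\Big(TN^{(q+r)/q}\sum_{j=1}^N(N/j)^{2(q+r)}\Big)=O\big(N^{(2+1/q)(q+r)}\log N\big).
\tag{5.4}
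$$

*Convergence.* Let $x$ be real, with $\|x\|\le1/(8K)$. For small $h$, conditions (i) and (ii) keep all iterates $A_h^nx$ in $B(1/4)$. If $q=0$, these iterates converge to $A_0^nx$ as $h\to0$. If $q\ge1$, they form a consistent one-step approximation, with stepsize $h^q$, to the Lipschitz equation $\dot x=F(x)$. They then converge to its solution on bounded time intervals. In both cases, passing to the limit in (i) gives

$$
\|\Psi^jx\|\le K\beta^j\|x\|,\qquad j\ge0,
$$

for a constant $\beta<1$.

Fix $n$ with $K\beta^n\le1/2$. The mapping $\Psi$ is Lipschitz on $B(1/4)$, uniformly in $N$. For large $N$, (5.1) therefore yields

$$
\|V^nx\|\le\tfrac12\|x\|+C(2/3)^N,\qquad\|x\|\le1/(8K).
\tag{5.5}
$$

The algorithm first performs a constant number of iterations at a constant level. By (i) and (ii), these can be chosen to bring $x_1^*$ within $1/(8K)$ of the origin. It then applies $V$ repeatedly. By (5.5), accuracy $\epsilon$ is reached with $N=O(L)$ and $O(L)$ repetitions. The result follows from (5.2) and (5.4). **Q.E.D.**

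## VI. LOWER BOUNDS AND THE NEAR-OPTIMALITY OF THE V-CYCLE

We first show that both features of the V-cycle are necessary. For forward algorithms, the next result is essentially that of [CT90]. The statement about one-way algorithms with inverses needs a different argument.

**Theorem 6.1:** Every $\epsilon$-approximation algorithm for $P$ that is either one-way or forward has cost $\Omega(\epsilon^{-(q+r)/s})$.

**Proof:** Let $X=\mathbb R$, $x_h^*=f_3h^s$, $e^{-\lambda}=1-f_1$, and

$$
A_hx=x_h^*+e^{-\lambda h^q}(x-x_h^*).
$$

Convexity gives $e^{-\lambda h^q}\le1-f_1h^q$. The functions $F_\pm$ are entire and are bounded by $R$ on the required set. Thus this is an instance, with $x_0^*=0$.

Define $u_0$ by $f_3u_0^s=2\epsilon$. It suffices to prove

$$
\sum_{j:\,h_j<u_0}|n_j|h_j^q\ge\frac{\log2}\lambda,
\tag{6.1}
$$

because the cost is at least $f_2u_0^{-(q+r)}$ times the left-hand side.

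For a forward algorithm, the iterates are positive. The quantity $\min\{x,2\epsilon\}$ must fall from $2\epsilon$ to at most $\epsilon$. An iteration at a level $h\ge u_0$ cannot decrease it. An iteration at any other level multiplies it by at least $e^{-\lambda h^q}$. This gives (6.1).

For a one-way algorithm, let $h_0=1$ and $\theta(u)=\sum_{j\ge1:\,h_j<u}n_jh_j^q$. The output is

$$
x_{h_i}^*+\sum_{j=1}^i(x_{h_{j-1}}^*-x_{h_j}^*)\exp\Big(-\lambda\sum_{l\ge j}n_lh_l^q\Big)
=f_3\int_0^1e^{-\lambda\theta(u)}su^{s-1}\,du .
$$

The integrand is positive, whatever the signs of the $n_j$. Since the output is at most $\epsilon$, some $u\le u_0$ satisfies $e^{-\lambda\theta(u)}\le1/2$. This gives (6.1) again. **Q.E.D.**

Under conditions (i) and (ii), with $q+r>0$, there is a forward one-way algorithm of cost $O(\epsilon^{-(q+r)/s})$ [CT90, Section V]. Theorem 6.1 is therefore tight for both classes.

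We next consider unrestricted algorithms when the contraction factor is independent of the level.

**Theorem 6.2:** If $q=0$ (so that $r>0$), then

$$
C(P,\epsilon)=\Omega\big(L\,(L/\log L)^{\max\{1,2r\}}\big).
$$

**Proof:** Write an algorithm as $m$ single steps $A_{h_j}^{e_j}$, with $e_j=\pm1$. We may assume that its cost is at most $L^{1+\max\{1,2r\}}$. Then $\log m$ and all of the numbers $\log(1/h_j)$ are $O(\log L)$.

For a polynomial $p$, let $\|p\|$ be its maximum modulus on the unit disc. Identify $X=\mathbb R^2$ with the complex plane, and let

$$
A_hx=p(h)+\beta(x-p(h)),\qquad\beta\in\mathbb C,\quad|\beta|=1-f_1 .
$$

This is an instance, with $x_0^*=0$, whenever $p$ has real coefficients, is divisible by $h^s$, and satisfies $\|p\|\le1$.

Let $\theta_j=\sum_{l>j}e_l$. The output is

$$
\hat x=\beta^{\theta_0}p(1)+\sum_{j=1}^m(\beta^{\theta_j}-\beta^{\theta_{j-1}})p(h_j).
$$

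Let $I_k$ be the set of steps $j\ge1$ with $\min\{\theta_{j-1},\theta_j\}=k$. If $k\ge\theta_0$, add to $I_k$ a fictitious step $0$, with $e_0=1$ and $h_0=1$. Then

$$
\frac{\hat x}{1-\beta}=\sum_{k\in\mathbb Z}\beta^k\sum_{j\in I_k}e_jp(h_j).
\tag{6.2}
$$

This formula is valid for every polynomial $p$. Taking $p\equiv1$, for which $\hat x=1$, shows that

$$
\sum_{j\in I_k}e_j=1,\qquad\forall k\ge0 .
\tag{6.3}
$$

For an instance, the left-hand side of (6.2) has modulus at most $\epsilon/f_1$ on the whole circle $|\beta|=1-f_1$. Extracting Fourier coefficients and rescaling $p$, we find a constant $c>0$ such that

$$
\Big|\sum_{j\in I_k}e_jp(h_j)\Big|\le\sqrt\epsilon\,\|p\|,\qquad0\le k\le cL,
\tag{6.4}
$$

for every real polynomial $p$ divisible by $h^s$. Fix such a $k$. We use two test polynomials.

First, let

$$
p(h)=\Big(1-\prod_{j\in I_k}(1-h/h_j)\Big)^s .
$$

The sum in (6.4) equals $1$, and $\log\|p\|=O(|I_k|\log L)$. Hence $|I_k|=\Omega(L/\log L)$.

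Second, let $u$ be the smaller of $1/2$ and $\min_{j\in I_k}h_j$. Let $p_0$ be the Chebyshev polynomial of degree $d$ for the interval $[u,1]$, normalized by $p_0(0)=1$. Then $|p_0|\le2e^{-2d\sqrt u}$ on $[u,1]$. Also, $|p_0|\le1$ on $[0,1]$, so Bernstein's growth bound gives $\|p_0\|\le6^d$.

Take $p=(1-p_0)^s$ and $d=\lfloor c'L\rfloor$, with $c'>0$ so small that $\sqrt\epsilon\,\|p\|\le1/2$. Equations (6.3) and (6.4) give

$$
1-(m+1)2^{s+1}e^{-2d\sqrt u}\le1/2 .
$$

Thus $u=O((\log L/L)^2)$, and $I_k$ contains an actual step of cost $\Omega((L/\log L)^{2r})$.

The actual steps in $I_k$ therefore have total cost $\Omega((L/\log L)^{\max\{1,2r\}})$. These sets of steps are disjoint for different $k$, and there are $\Omega(L)$ of them. **Q.E.D.**

For $q=0$, Theorems 5.1 and 6.2 agree up to a power of $\log L$.

## VII. EXAMPLES

### Splitting methods

Let $J\ge2$. Let $F_1,\dots,F_J$ be holomorphic vector fields on the ball $B(5)$ of a complex Banach space, with $\sum_i\sup\|F_i\|\le1$. Let $\phi^i_t$ be the flow of $F_i$, and let $\phi_t$ be the flow of $F=\sum_iF_i$.

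A *splitting method with $m$ stages* is a product $\phi^{i_m}_{t_m}\cdots\phi^{i_1}_{t_1}$, with indices and real times that do not depend on the vector fields. It is *$\epsilon$-accurate* if, for every such system, its trajectory from the origin stays in $B(5)$ and ends within $\epsilon$ of $\phi_1(0)$. Let $m_J(\epsilon)$ be the least number of stages of an $\epsilon$-accurate method.

**Theorem 7.1:** There are absolute constants $c,C>0$ such that, for all sufficiently small $\epsilon$,

$$
c\,(L/\log L)^2\le m_J(\epsilon)\le CJ\,(L\log L)^2 .
$$

**Proof:** *Upper bound.* Let

$$
S_h=\phi^1_{h/2}\cdots\phi^{J-1}_{h/2}\,\phi^J_h\,\phi^{J-1}_{h/2}\cdots\phi^1_{h/2}.
$$

On $B(4)$, for $|h|<1$, this mapping is holomorphic and moves points by at most $|h|$. It is inverted by $S_{-h}$, and its derivative in $h$ at zero is $F$.

Choose $\gamma$ so that $\gamma\int_{-T}^T\psi=1/n_0$, where $n_0$ is an absolute integer constant large enough to make $\gamma\le\sigma$. Let

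$$
v(h,t,x)=\big(S_{h\gamma\psi(t+h/2)}x-x\big)/h .
$$

By (5.3), this function satisfies (4.1), with $a=q=1$, on every ball of radius $3$ whose center has norm at most $1$. It is symmetric, and $v(0,t,x)=\gamma\psi(t)F(x)$. Hence $U_0=\phi_{1/n_0}$. A sweep is inverted by reversing its stages and negating their times.

Apply Corollary 4.1 with $h_j=\bar h\sin(j\pi/2N)$ and $\bar h=1/(256N)$. The resulting splitting method approximates $\phi_{1/n_0}$ to within $(2/3)^N$, at all points within distance $1/4$ of the exact trajectory. Its number of stages is

$$
O\Big(J\sum_jT/h_j\Big)=O(JN^2\log^2N).
$$

Repeating it $n_0$ times gives an error of $O((2/3)^N)$. It remains to take $N=O(L)$.

*Lower bound.* The idea of squaring a polynomial that vanishes at all the nodes comes from lower bounds for cubature [S60]. We need a quantitative version in which nodes may lie very close to the exact trajectory.

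Let $g(a,b)$ be a nonzero polynomial, and let $\|g\|$ be its maximum modulus for complex $|a|,|b|\le20$. On $\mathbb C^3$ with the maximum norm, take

$$
F_1=\Big(\tfrac14,\ 0,\ \frac{g(4x_1,4x_2)}{2\|g\|}\Big),\qquad F_2=\big(0,\tfrac14,0\big),
$$

and let the other fields be zero. Under an $\epsilon$-accurate method with $m$ stages, the point $(a,b)=(4x_1,4x_2)$ traces a path $\Gamma\subset(-20,20)^2$ that does not depend on $g$. This path consists of at most $m$ horizontal or vertical segments. The third coordinate gives

$$
\Big|\int_\Gamma g\,da-\int_0^1g(b,b)\,db\Big|\le2\epsilon\|g\|.
\tag{7.1}
$$

We may assume that $m\ge2$. Let $y=a-b$ and $d=\lceil\sqrt{m+1}\rceil$. Since $(d+1)^2>m+1$, some nonzero real polynomial $\sum_{j=0}^dy^jQ_j(b)$, with $\deg Q_j\le d$, vanishes at all vertices of $\Gamma$.

We first localize this polynomial in $b$. Let

$$
w(b)=\big(1-(b-\tfrac12)^2/21^2\big)^{\nu d},
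$$

where $\nu$ is a large absolute integer constant. By Chebyshev's growth bound, a polynomial of degree at most $d$ is bounded on $[-20,20]$ by $164^d$ times its maximum on $[1/4,3/4]$. Choose $\nu$ so that

$$
w(b)\le164^{-d}\min_{[1/4,3/4]}w,\qquad b\in[-20,20]\setminus[0,1].
$$

Each polynomial $Z_j=wQ_j$ has degree at most $n=(2\nu+1)d$, and its maximum modulus $M_j$ on $[-20,20]$ is attained in $[0,1]$.

Next, let

$$
\delta=\frac1{4m(d+1)^2(n+1)^2}.
$$

Choose $k$ to maximize $M_k\delta^k$, and rescale so that $M_k=1$. Then $M_j\le\delta^{k-j}$ for every $j$. Define

$$
Z(y,b)=\sum_{j\ge k}y^{j-k}Z_j(b).
$$

At a vertex with $|y|\le\delta$, we have $|Z|\le d+1$. At a vertex with $|y|>\delta$, the vanishing condition gives

$$
|Z|=\Big|\sum_{j<k}y^{j-k}Z_j(b)\Big|\le d\,\delta/|y| .
$$

In both cases, $|yZ^2|\le(d+1)^2\delta$.

Now take $g(a,b)=\partial_a\big[(a-b)Z(a-b,b)^2\big]$. Integrating along each horizontal segment, we obtain

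$$
\Big|\int_\Gamma g\,da\Big|\le2m(d+1)^2\delta=\frac1{2(n+1)^2}.
$$

On the diagonal, $g(b,b)=Z_k(b)^2$. Expansion in Legendre polynomials and the Cauchy–Schwarz inequality give

$$
\int_0^1Z_k^2\,db\ge\frac{\max_{[0,1]}Z_k^2}{(n+1)^2}=\frac1{(n+1)^2}.
$$

Thus (7.1) implies that $\epsilon\|g\|\ge1/(4(n+1)^2)$.

Finally, Bernstein's growth bound gives $|Z_j(b)|\le C^n\delta^{-d}$ for complex $|b|\le21$. Cauchy's estimate then yields $\log\|g\|=O(d\log m)$. Therefore $L=O(\sqrt m\log m)$, which proves the lower bound. **Q.E.D.**

The method in the upper bound has explicit coefficients. It is exactly symplectic, or volume-preserving, whenever the individual flows are. It also applies to matrices $H_i$ with $\sum_i\|H_i\|\le1$: take $F_i(x)=H_i(I+x)/6$ and repeat the product six times. The lower bound uses the bounded domain to confine $\Gamma$, and we do not claim it for matrix formulas with unrestricted times.

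### Learning rates

Consider the cyclic least-mean-squares rule for a linear network [L91]. We are given unit vectors $a_1,\dots,a_J$ that span $\mathbb R^n$, and we wish to minimize $\sum_i(a_i^Tx-b_i)^2$. Let $A_h$ be one pass through the updates

$$
x\mapsto x-(1-e^{-h})\,a_i(a_i^Tx-b_i).
$$

The inverse of $A_h$ is a pass in the opposite order, with the negative learning rate $1-e^h$. Both mappings are entire in $(h,x)$.

The linear part of $A_h$ has Euclidean norm less than $1$ for every $h\in(0,1]$, and it equals $I-h\sum_ia_ia_i^T+O(h^2)$. The fixed point of $A_h$ is within $O(h)$ of the least-squares solution. We thus have an instance with $q=s=1$ and $r=0$.

The one-way algorithm of [CT90] uses on the order of $1/\epsilon$ passes. Theorem 5.1 gives a schedule of $O(L^4\log L)$ passes, with constants depending on the size and conditioning of the data. This schedule stores only the current iterate, and the equations $a_i^Tx=b_i$ need not be consistent.

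## VIII. DISCUSSION

For reversible analytic families, returning to coarser levels reduces the worst-case cost from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$. The gain requires neither residuals nor linear corrections. Theorem 3.1 explains why: extrapolating noncommuting mappings takes exactly as many factors as extrapolating translations.

The assumptions exclude some important problems. Bellman operators are in general neither analytic nor invertible, so our results do not address the discount-factor gap raised in [CT90]. We also assume exact arithmetic, and we have not tried to make the constants small.

Two questions remain. For $q\ge1$, we have not shown that the exponent in Theorem 5.1 is optimal. For families with only finitely many derivatives in $(h,x)$, it would be useful to know how the optimal cost depends on their smoothness.
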